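# Sampling Sequences at Almost the Cost of Control in Multi-path Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of sampling a sequence from a Gibbs distribution when a Markov Decision Process (MDP) can generate the same sequence along many trajectories. Maximum entropy Reinforcement Learning (MaxEnt RL) solves the associated control problem in time linear in the number $m$ of transitions, but its optimal policy is biased. A reward correction removes the bias, at the price of a state space that can be exponentially larger. We show that unbiased inference is nevertheless almost as cheap as control. For horizon $T$ and every integer $k\ge1$, we give an algorithm running in time $m^{1+1/k}T^{O(k)}$, up to logarithmic factors, that with high probability constructs an exact sampler and an estimator of the partition function. The cost is $m^{1+o(1)}$ whenever $T=m^{o(1)}$. As a consequence, the words of length $n$ accepted by a nondeterministic automaton with $m$ transitions can be approximately counted in time $m^{1+\gamma}\,\mathrm{poly}(n)$ for every fixed $\gamma>0$, whereas the best previous bounds are cubic in the number of states.

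## 1 Introduction

A large part of approximate inference over discrete spaces now rests on sequential decision making. An object is built in small steps, and a policy is trained so that the finished object follows a prescribed distribution (Buesing et al., 2020; Bengio et al., 2021). The appeal of this approach is computational: a control problem can be solved by dynamic programming even when the number of objects is exponential.

Bengio et al. (2021) observed that MaxEnt RL favors the objects that can be built in many ways, and introduced Generative Flow Networks (GFlowNets) to avoid this bias. Tiapkin et al. (2024) and Deleu et al. (2024) then showed that it suffices to add the log-probability of a backward policy to the reward. Inference in a multi-path environment is therefore a control problem.

This equivalence does not say that inference is *as cheap as* the original control problem. The correction depends on which other trajectories would have produced the same partial object, and a compact MDP does not record this information. For sequences, the resulting problem contains #NFA, the problem of counting the words of a given length accepted by a nondeterministic automaton. Whether #NFA can be approximated in polynomial time was open until the work of Arenas et al. (2021). The fastest known algorithms keep samples at every state and test each sample against the automaton. Their running time is cubic in the number of states (Meel and de Colnet, 2025a; arXiv:2612.23540), while control needs one pass over the transitions.

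In this work, we close this gap up to an arbitrarily small power of the size of the MDP. Our algorithm shares samples between states, and lets each sample forget the states in which it is not needed. The main step shows that a short list of sampling schedules serves all sets of states at once. This turns rough estimates of the flow *leaving* a set of states into estimates of the flow *entering* it, and conversely, with no accumulation of error. We apply the result to regular languages, to generation with tokens, and to factor graphs with hidden variables.

## 2 Sampling sequences via sequential decision making

We wish to sample from a finite set $\mathcal X$ of sequences according to the Gibbs distribution

$$P(x)=W(x)/Z,\qquad W(x)=\exp(-\mathcal E(x)/\alpha),\qquad Z=\sum_{x\in\mathcal X}W(x),\tag{1}$$

where $\mathcal E$ is an energy and $\alpha>0$ a temperature.

### 2.1 Control in a compact MDP

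We consider a deterministic MDP whose states form layers $\mathcal S_0=\{s_0\},\mathcal S_1,\dots,\mathcal S_T=\{s_f\}$, with $T\ge2$. It is given as a list of $m$ transitions, each going from one layer to the next. Parallel transitions are allowed. A transition $e$ emits a letter and has a reward $r(e)$, and we call $w(e)=\exp(r(e)/\alpha)$ its *weight*. We assume that every state lies on a complete trajectory, which can be enforced in linear time.

The objects $x\in\mathcal X$ are the words emitted by complete trajectories. The weight of a trajectory is the product of the weights of its transitions, and $W(x)$ is the largest weight of a trajectory emitting $x$. We set $W(x)=0$ outside $\mathcal X$. This includes the setting of Deleu et al. (2024), where all the trajectories that generate $x$ have the same return $-\mathcal E(x)$.

Soft value iteration finds the optimal MaxEnt RL policy in $O(m)$ operations. This policy draws each trajectory proportionally to its weight (Ziebart, 2010). When the return depends only on the object, it therefore draws $x$ proportionally to $W(x)$ times the number of trajectories emitting $x$.

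**Notations.** We write $x_{\le t}$ for the prefix of length $t$ of a word, $x\wedge x'$ for the longest common prefix of two words, and $\varnothing$ for the empty word. For a distribution $\mu$ over words and a prefix $u$, $\mu(u)$ is the probability that a word starts with $u$. All vectors are nonnegative, indexed by one layer, and stored sparsely. The indicator vector of a state $s$ is $\mathbf 1_s$. Running times count arithmetic operations, comparisons, memory accesses, and draws of Bernoulli or geometric variables.

### 2.2 The cost of the reward correction

Deleu et al. (2024, Theorem 3.1) show that the optimal policy samples from (1) once $\alpha\log P_B(\tau\mid x)$ is added to the return $-\mathcal E(x)$, where $P_B(\cdot\mid x)$ is a backward distribution over the trajectories that generate $x$. In our setting this theorem applies to the graph of pairs $(s,u)$, where $u$ is the word emitted so far. This graph can be exponentially larger than the MDP.

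Moreover, the optimal value of the corrected problem is $\alpha\log Z$. Computing $Z$ exactly is #P-hard, since it includes counting the solutions of a DNF formula (Valiant, 1979). Even listing the parents of $(s,u)$ requires knowing which states can be reached while emitting a given word, and the direct way to find them is a pass over the MDP.

### 2.3 Flows through sets of states

Let $s\in\mathcal S_t$. For a word $u$ of length $t$, let $A_u(s)$ be the largest weight of a path from $s_0$ to $s$ emitting $u$. For a word $v$ of length $T-t$, let $B_v(s)$ be the largest weight of a path from $s$ to $s_f$ emitting $v$. Both are zero when there is no such path. For vectors $\phi,\psi$ and a letter $c$, we set

$$\langle\phi,\psi\rangle=\max_s\phi(s)\psi(s),\qquad(\phi\cdot c)(s')=\max_{e:\,s\to s'\text{ emitting }c}\phi(s)w(e).$$

Then $A_{uc}=A_u\cdot c$ and $W(uv)=\langle A_u,B_v\rangle$. We define the *outflow* and the *inflow* at layer $t$ by

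$$F_t(\phi)=\sum_v\langle\phi,B_v\rangle,\qquad G_t(\psi)=\sum_u\langle A_u,\psi\rangle,$$

and write $a(s)=G_t(\mathbf 1_s)$ and $b(s)=F_t(\mathbf 1_s)$. Reversing all transitions exchanges $F$ and $G$. The outflow is monotone in $\phi$, and satisfies

$$F_t(\phi)=\sum_cF_{t+1}(\phi\cdot c),\qquad F_t(A_u)=Z\,P(u).\tag{2}$$

Thus $F_t(A_u)$ is the state flow of the GFlowNet on the tree of prefixes that samples from (1). This tree has a single path to each object and needs no correction. The difficulty lies in estimating its flows.

## 3 Closing the gap between inference & control

### 3.1 Inference in almost linear time

**Theorem 3.1.** *Let $k\ge1$ be an integer and $\delta\in(0,1/2)$. Given an MDP with $m$ transitions and horizon $T$, there is a randomized preprocessing that uses*

$$m^{1+1/k}\,T^{O(k)}\log^2(m/\delta)$$

*operations and succeeds with probability at least $1-\delta$. After a successful preprocessing:*

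1. *independent samples can be drawn exactly from $P$, each in $m\,T^{O(k)}\log(m/\delta)$ expected operations;*
2. *for any $\varepsilon\in(0,1)$, $Z$ can be estimated within a factor $1\pm\varepsilon$ with probability at least $1-\delta$, in $m\,T^{O(k)}\varepsilon^{-2}\log^2(m/\delta)$ expected operations.*

*The implicit constants are absolute. In particular, they do not depend on the rewards, the temperature, or the number of trajectories per object.*

The proof is given in Appendix C, and combines the three propositions below. Since $T\le m$, the choice $k=\lceil\sqrt{\log m/\log T}\rceil$ gives a preprocessing cost of

$$m\cdot\exp\big(O(\sqrt{\log m\,\log T})\big)\cdot\log^2(m/\delta).$$

For fixed $\delta$ this is $m^{1+o(1)}$ when $T=m^{o(1)}$. No algorithm can use $o(m)$ operations, since it would miss a single transition of overwhelming weight hidden among $m-1$ parallel ones.

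We fix the parameters once. Let $\Lambda=(T+1)^k$, and let $D,L,N,K$ be the smallest powers of two such that

$$D\ge2^{12}\Lambda,\qquad L\ge4T,\qquad N\ge256(T+1),\qquad K^k\ge mDL.\tag{3}$$

Let $J$ be the smallest odd integer with $J\ge8\ln\big(6T^2\Lambda(3m)^T/\delta\big)$, and set

$$\kappa=D^3KL^2,\qquad\eta=e^{-J/8},\qquad C=J^2\Lambda N\kappa m.$$

Then $K=O(m^{1/k}T^2)$ and $J=O((T+k)\log(m/\delta))$, so that $C=m^{1+1/k}T^{O(k)}\log^2(m/\delta)$.

### 3.2 Randomized value functions

We represent a flow function by $J$ random tables $V_1,\dots,V_J$, each holding one number per state of the layer:

$$\widehat f(\phi)=\operatorname{median}_{i\le J}\,\langle\phi,V_i\rangle.\tag{4}$$

A sum over exponentially many words is thereby replaced by a few maxima over the support of $\phi$. The guarantee we need holds for each vector separately.

**Definition.** Let $f$ be $F_t$ or $G_t$, and let $\Phi$ be a set of vectors. A *generator for $f$ with distortion $D'$ on $\Phi$* is a randomized procedure whose calls return independent functions $\widehat f$ such that

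$$\Pr\big[f(\phi)\le\widehat f(\phi)\le D'f(\phi)\big]\ge1-\eta\quad\text{for each fixed }\phi\in\Phi.$$

We also require that $\widehat f(0)=0$, and that $\widehat f$ can be evaluated at a nonzero vector $\phi$ in $O(J\,|\operatorname{supp}\phi|)$ operations.

### 3.3 From outflows to inflows

We call an MDP *balanced* if its own flows and partition function satisfy

$$a(s)b(s)\ge Z/(mD)\quad\text{for every state }s.\tag{5}$$

We call a vector *dominated* if it is entrywise at most $A_u$ for some word $u$.

**Proposition 3.2.** *Consider a balanced MDP with horizon $T$ and at most $3m$ transitions. Suppose we have generators for $F_0,\dots,F_T$ with distortion $D$ on dominated vectors. With one call to each and $O(TC)$ further operations, we can construct generators for $G_0,\dots,G_T$ with distortion $D/4$ on all vectors. The construction fails with probability at most $2(T+1)\Lambda(3m)^T\eta$. A call to a new generator costs $O(C)$ operations and makes no call to the old ones.*

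The proof is given in Appendix A. The distortion of the output is smaller than that of the input, so the proposition can be applied repeatedly.

The construction uses estimates $\widehat F_t$ of the outflows, $\widehat Z=\widehat F_0(\mathbf 1_{s_0})$, and estimates $\widehat a(s)$ obtained one layer at a time. A *schedule* is a sequence of integers $0=d_0\le d_1\le\dots\le d_T\le k$. It is determined by the first time, if any, at which it reaches or exceeds each of $1,\dots,k$, so there are at most $\Lambda$ schedules.

A schedule $d$ assigns to each word $u$ a rate $\rho^d_u$ and two vectors $\tilde\phi^d_u$ and $\phi^d_u$. For the empty word, the rate is $1$ and both vectors are $\mathbf 1_{s_0}$. For a word $uc$ of length $t$,

$$\tilde\phi^d_{uc}=\phi^d_u\cdot c,\qquad\rho^d_{uc}=\min\Big\{\rho^d_u,\ DK^{d_t}\,\widehat F_t(\tilde\phi^d_{uc})/\widehat Z\Big\},\tag{6}$$

$$\phi^d_{uc}(s)=\begin{cases}\tilde\phi^d_{uc}(s)&\text{if }\kappa\,\tilde\phi^d_{uc}(s)\ge\rho^d_{uc}\,\widehat a(s),\\0&\text{otherwise.}\end{cases}\tag{7}$$

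A *random tree with rates $\rho$* contains the empty word, and whenever it contains $u$, it contains each child $uc$ independently with probability $\rho_{uc}/\rho_u$. We compute (6) and (7) only for the words in the tree and their children.

Rule (7) makes a word forget every state at which it is oversampled. Each state is then carried by at most $\kappa$ words on average, and a tree costs almost linear time. The danger is that the forgotten states are the ones that matter for a later query $\psi$.

The schedules avert this danger. A query defines a distribution $\mu$ over words, and we show that most words retain their best path if their prefixes are sampled at rates close to $\mu$. The algorithm does not know $\mu$. However, the ratio between the normalized outflow and $\mu$ is a nonnegative supermartingale, so it rarely rises by a large factor. Balance prevents it from falling below $K^{-k}$. Its logarithm in base $K$ is therefore tracked by a monotone sequence with at most $k$ steps, and we can afford to try all such sequences.

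### 3.4 Balancing the environment

A general MDP is not balanced, and we do not know its outflows to begin with. We address both issues by working backward from the last layer.

Given estimates $\widehat b(s)$ for the layers from $h$ onward, we delete the earlier layers and allow a trajectory to enter at any remaining state $s$ with weight $1/\widehat b(s)$. This auxiliary MDP is balanced, and the outflows of the original states are unchanged. One application of Proposition 3.2 gives its inflows. A second application, to the reversed MDP, gives its outflows, now including layer $h$.

**Proposition 3.3.** *For any MDP with $m$ transitions and horizon $T$, we can construct in $O(T^2C)$ operations generators for $F_1,\dots,F_T$ with distortion $D/4$ on all vectors, and with cost $O(C)$ per call. The construction fails with probability at most $5T^2\Lambda(3m)^T\eta$.*

The proof is given in Appendix B.

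### 3.5 From rough flows to exact samples

Flows with distortion $D$ are too rough to be used as a policy. They are accurate enough to guide a random tree over prefixes, whose output can then be corrected exactly.

**Proposition 3.4.** *Suppose we are given a number $\widehat Z\in[Z,DZ]$ and functions $\widehat F_t$ with the evaluation cost of Section 3.2, such that $F_t(A_u)\le\widehat F_t(A_u)\le DF_t(A_u)$ for all $1\le t\le T$ and all words $u$ of length $t$. Then an exact sample from $P$ can be drawn in $O(JT^2D^3m)$ expected operations. Moreover, a variable $Y$ with $\mathbb E[Y]=Z$ and $\mathbb E[Y^2]\le(T+1)Z^2$ can be drawn in $O(JD^2m)$ expected operations.*

The proof is given in Appendix C.

## 4 Related Work

**Inference as control.** The reward correction is due to Tiapkin et al. (2024), and was extended to whole trajectories and intermediate rewards by Deleu et al. (2024). Both rely on the backward policies of Bengio et al. (2023). Mohammadpour et al. (2024) obtain a backward policy from a control problem on the reversed MDP, and Gritsaev et al. (2025) alternate between forward and backward updates. These works assume that the parents of a partial object are available, and do not bound the cost of inference in terms of a compact MDP. Alternating between particle simulation and value estimation is also familiar in sequential Monte Carlo (Guarniero et al., 2017; Choi et al., 2025).

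**Counting with many paths.** Karp et al. (1989) count the solutions of a DNF formula in time linear in the number of terms. Their problem corresponds to an MDP with a single hidden choice, made at the start. For general automata, the first polynomial-time scheme of Arenas et al. (2021) was accelerated by Meel et al. (2024).

Closest to our work, Meel and de Colnet (2025a) obtain time $O(n^2q^3\log(nq)\,\varepsilon^{-2}\log(1/\delta))$ for $q$ states and words of length $n$. The preprint arXiv:2612.23540 (Corollary 3.9) uses $O(n^2q^3|\Sigma|\,\varepsilon^{-2}\log(1/\delta))$ arithmetic operations over an alphabet $\Sigma$. Sun and Meel (2026) treat words weighted by a hidden Markov model. For a fixed alphabet, $q^3$ is at least of the order of the $3/2$ power of the number of transitions, and can be as large as its cube. Our Lemma A.2 is an averaged form of the prefix exchange argument of Meel and de Colnet (2025b).

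**Monte Carlo techniques.** Several of our tools are classical:

- The tables in (4) follow the sketches of Flajolet and Martin (1985) and Cohen (1997), and are related to random perturbation methods (Hazan and Jaakkola, 2012).
- Our random trees are a form of splitting (Kahn and Harris, 1951).
- Reweighting classes of states to give them comparable mass is central to Jerrum et al. (2004).
- Sinclair and Jerrum (1989) showed that rough counts on a tree yield accurate samplers. Proposition 3.4 is a variant of their principle, made exact with a Bernoulli factory in the spirit of Nacu and Peres (2005) and Lee et al. (2014).

To our knowledge, the pruning rule with its schedules, the passage from outflows to inflows in Proposition 3.2, and the almost linear running time are new.

## 5 Applications

We state consequences of Theorem 3.1 in three domains. Throughout, $\gamma\in(0,1]$ is arbitrary. The reductions are given in Appendix D.

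### 5.1 Regular languages

**Corollary 5.1.** *Given a nondeterministic finite automaton with $m$ transitions and an integer $n\ge2$, the number of accepted words of length $n$ can be estimated within a factor $1\pm\varepsilon$, with probability at least $1-\delta$, in*

$$m^{1+\gamma}\,n^{O(1/\gamma)}\,\varepsilon^{-2}\log(1/\delta)$$

*operations.*

For a fixed alphabet, the dependence on the number $q$ of states drops from $q^3$ to $q^{2+2\gamma}$ in general, and to $q^{1+\gamma}$ for automata of bounded out-degree. The exponent of $n$ is larger than in previous work.

### 5.2 Generation with tokens

A common source of multiple paths is a vocabulary in which one string has several segmentations. Some actions may also change the internal state without emitting anything.

**Corollary 5.2.** *Consider an acyclic deterministic MDP whose actions emit strings, possibly empty, and whose objects are the concatenations of these strings. Give each action a size equal to the length of its string, or to $1$ if the string is empty. Then Theorem 3.1 holds with $m$ the total size of the actions, and $T\ge2$ an upper bound on the total size of any trajectory.*

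### 5.3 Factor graphs with hidden variables

Consider a factor graph of description size $n$ over binary variables, some visible ($x$) and some hidden ($y$). Its energy $\mathcal E(x,y)$ is a sum of factors, given as tables or clauses, that may take the value $+\infty$. An ordering of the variables has *width* $w$ if each initial segment contains at most $w$ variables that share a factor with a later variable.

**Corollary 5.3.** *Given an ordering of width $w$, the conclusions of Theorem 3.1 hold for $P(x)\propto\exp(-\min_y\mathcal E(x,y))$, with a preprocessing cost and an expected cost per sample of $2^{(1+\gamma)w}n^{O(1/\gamma)}\log^2(1/\delta)$. Estimating $Z$ costs a further factor $\varepsilon^{-2}$.*

When the factors are clauses, $Z$ is the projected model count, for which known exact algorithms are doubly exponential in the width (Fichte et al., 2018). The base $2$ is optimal under the randomized Strong Exponential Time Hypothesis. Indeed, an estimate of $Z$ decides satisfiability, and $w$ is less than the number of variables.

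## 6 Discussion

**Dependence on the horizon.** The factor $T^{O(k)}$ comes from trying every schedule. It is large, and we make no claim of practical efficiency. We do not know whether time $m\cdot\mathrm{poly}(T,\log m)$ is achievable.

**Exactness.** Samples are exact conditionally on the success of the preprocessing, which the algorithm cannot certify. Unconditionally, the joint law of any number of samples is within total variation $\delta$ of independent draws from $P$.

**Objects built in any order.** The proof uses the fact that all trajectories emit an object from left to right, so that they share one tree of prefixes. It does not cover sets whose elements are added in an arbitrary order, or objects built by merging. Polynomial-time schemes exist for read-once branching programs and context-free grammars, which model these cases (Meel and de Colnet, 2025b, 2026). An almost linear bound for them remains open.

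## 7 Conclusion & Future work

For sequences, the bias caused by multiple paths can be removed at almost the cost of solving the uncorrected control problem, and without being given a backward policy. The flows produced along the way take a simple form, namely a median of maxima over a few value tables of the compact MDP. Future work could test whether this parametrization, together with the alternation between inflows and outflows, remains useful when the tables are replaced by neural networks.

---

# Supplementary Material

We use the following property of a random tree with rates $\rho$. A word $u$ belongs to the tree with probability $\rho_u$, and for words of positive rate,

$$\Pr[u'\text{ is in the tree}\mid u\text{ is in the tree}]=\rho_{u'}/\rho_{u\wedge u'}.\tag{8}$$

Indeed, conditioning on $u$ fixes the coins along the path to $u$ and leaves the other coins independent. We write $\xi$ for a geometric variable with $\Pr[\xi\ge i]=2^{-i}$ for integers $i\ge0$.

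## A From outflows to inflows

In this section, all flows and the partition function $Z$ refer to the balanced MDP of Proposition 3.2.

### A.1 Construction

We draw a *table for layer $t$* as follows. For each schedule $d$, we grow $N$ independent random trees with rates $\rho^d$ down to depth $t$. Each occurrence of a word $u$ of length $t$ in one of these trees receives an independent copy of $\xi$. We set

$$V(s)=32\max\frac{2^{\xi}\,\tilde\phi^d_u(s)}{N\rho^d_u},\tag{9}$$

where the maximum is over all these occurrences, and is zero if there are none. We then round each nonzero entry up to a power of two.

To expand a word $u$, we scan the transitions leaving the support of $\phi^d_u$. If more than $48\Lambda N\kappa m$ transitions are scanned in total, we stop and return the zero table. The *procedure for $G_t$* draws $J$ independent tables and returns the function (4).

The data in (6) and (7) are fixed in the following order. For $t=0,\dots,T$:

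1. Call the given generator to obtain $\widehat F_t$. For $t=0$, also set $\widehat Z=\widehat F_0(\mathbf 1_{s_0})$, and declare failure if it is zero. The procedure for $G_t$ is now defined, since it uses $\widehat a$ only on layers before $t$.
2. If $1\le t<T$, call this procedure once to obtain $\widehat G_t$, and set $\widehat a(s)=\widehat G_t(\mathbf 1_s)$ for $s\in\mathcal S_t$.

We say that the data are *accurate up to $t$* if:

- $Z\le\widehat Z\le DZ$;
- $F_j(\tilde\phi^d_u)\le\widehat F_j(\tilde\phi^d_u)\le DF_j(\tilde\phi^d_u)$ for all schedules $d$ and all words $u$ of length $j\le t$;
- $a(s)\le\widehat a(s)\le Da(s)$ for all states in layers $1,\dots,t-1$.

In Lemmas A.1 to A.4, the data are fixed and accurate up to $t$. By induction, $\phi^d_u\le\tilde\phi^d_u\le A_u$. For a word $u$ of length $j$, the vector $\tilde\phi^d_u$ depends on the schedule only through $d_0,\dots,d_{j-1}$, while $\rho^d_u$ and $\phi^d_u$ depend on it only through $d_0,\dots,d_j$.

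### A.2 Size of the trees

**Lemma A.1.** *Growing one tree to depth $t$ scans at most $3\kappa m$ transitions in expectation.*

*Proof.* Let $s$ be a state in one of the layers $1,\dots,t-1$. By (7), the expected number of words $u$ in the tree with $\phi^d_u(s)>0$ is

$$\sum_{u:\,\phi^d_u(s)>0}\rho^d_u\le\frac{\kappa}{\widehat a(s)}\sum_uA_u(s)=\frac{\kappa\,a(s)}{\widehat a(s)}\le\kappa.$$

The same bound holds for $s_0$, which is carried only by the empty word. Each of the at most $3m$ transitions is thus scanned at most $\kappa$ times in expectation. ∎

### A.3 Most words are served by a schedule

Fix a vector $\psi$ on layer $t$ with $g=G_t(\psi)>0$. It defines the distribution

$$\mu(x)=\langle A_x,\psi\rangle/g$$

over words of length $t$. For each $x$ in its support, fix a path $s^x_0,\dots,s^x_t$ emitting $x$ that maximizes its weight multiplied by $\psi(s^x_t)$. The first $j$ steps of this path have weight $A_{x_{\le j}}(s^x_j)$, since otherwise they could be improved.

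**Lemma A.2.** *For each $j\le t$,*

$$\mathbb E_{x\sim\mu}\left[\frac{\mu(x_{\le j})\,a(s^x_j)}{A_{x_{\le j}}(s^x_j)}\right]\le1.$$

*Proof.* For a word $v$ of length $t-j$ and a state $s\in\mathcal S_j$, let $\beta_v(s)$ be the maximum, over the paths from $s$ emitting $v$, of the weight of the path multiplied by $\psi$ at its endpoint. For every word $u$ of length $j$, we have $g\,\mu(uv)\ge A_u(s)\beta_v(s)$, with equality when $s=s_j^{uv}$. Summing the inequality over prefixes gives, for every $s$,

$$\frac{a(s)\beta_v(s)}{g}\le\sum_{u'}\mu(u'v).$$

By the case of equality, the expectation in the lemma is

$$\sum_{u,v:\,\mu(uv)>0}\mu(u)\,\frac{a(s_j^{uv})\,\beta_v(s_j^{uv})}{g}\le\sum_u\mu(u)\sum_v\sum_{u'}\mu(u'v)=1.\qquad∎$$

**Lemma A.3.** *There is a set $\mathcal U$ of words of length $t$ with $\mu(\mathcal U)\ge1/2$, and a schedule $d(x)$ for each $x\in\mathcal U$, such that*

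$$\langle\tilde\phi^{d(x)}_x,\psi\rangle=g\,\mu(x)\qquad\text{and}\qquad\rho^{d(x)}_{x_{\le j}}\ge\mu(x_{\le j})\quad\text{for all }0\le j\le t.$$

*Proof.* **Choice of the schedules.** We assign a level $\ell(u)$ and a mass $\nu(u)$ to each prefix $u$ with $\mu(u)>0$, by induction on its length. Set $\ell(\varnothing)=0$ and $\nu(\varnothing)=1$.

Let $uc$ have length $j$, and let $d$ be any schedule with $d_i=\ell(u_{\le i})$ for all $i<j$. Set

$$\nu(uc)=F_j(\tilde\phi^d_{uc})/Z,$$

which does not depend on the remaining entries of $d$. Let $\ell(uc)$ be the smallest integer $i\in[\ell(u),k]$ such that $K^i\nu(uc)\ge\mu(uc)$, or $k$ if there is none. For a word $x$ of length $t$, the schedule $d(x)$ consists of the levels of the prefixes of $x$, and is constant afterwards.

**A supermartingale.** With $u$ and $d$ as above, (2) and the monotonicity of the outflow give

$$\sum_{c:\,\mu(uc)>0}\nu(uc)\le\frac{F_{j-1}(\phi^d_u)}{Z}\le\frac{F_{j-1}(\tilde\phi^d_u)}{Z}=\nu(u).$$

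Hence, for $x\sim\mu$, the sequence $M_j=\nu(x_{\le j})/\mu(x_{\le j})$ is a nonnegative supermartingale with $M_0=1$.

Let $\mathcal U$ be the set of words $x$ in the support of $\mu$ that satisfy

$$\mu(x_{\le j})\,a(s^x_j)\le L\,A_{x_{\le j}}(s^x_j)\qquad\text{for all }1\le j\le t,\tag{10}$$

$$M_j\le L\,M_i\qquad\text{for all }0\le i<j\le t.\tag{11}$$

By Lemma A.2 and Markov's inequality, (10) fails with probability at most $T/L$. For each $i$, the maximal inequality for nonnegative supermartingales bounds the probability that $\max_{j>i}M_j>LM_i$ by $1/L$. So (11) also fails with probability at most $T/L$. Since $L\ge4T$, we get $\mu(\mathcal U)\ge1/2$.

**Survival of the best path.** Fix $x\in\mathcal U$ and $d=d(x)$. We write $\mu_j,\nu_j,\rho_j,\tilde\phi_j,\phi_j$ for the quantities attached to $x_{\le j}$, and set $\sigma_j=s^x_j$ and $\omega_j=A_{x_{\le j}}(\sigma_j)$. We prove by induction on $j$ that

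$$\tilde\phi_j(\sigma_j)=\omega_j,\qquad\rho_j\ge\mu_j,\qquad\text{and, if }j<t,\quad\phi_j(\sigma_j)=\omega_j.$$

These hold for $j=0$. Let $j\ge1$. The first statement follows from $\phi_{j-1}(\sigma_{j-1})=\omega_{j-1}$ by taking the next transition of the chosen path, together with $\tilde\phi_j\le A_{x_{\le j}}$.

Using this statement, and then (5), (10) and (3) in turn,

$$\nu_j\ge\frac{\omega_j\,b(\sigma_j)}{Z}\ge\frac{\omega_j}{mD\,a(\sigma_j)}\ge\frac{\mu_j}{mDL}\ge K^{-k}\mu_j.$$

The condition defining the level can therefore be met, and $K^{d_j}\nu_j\ge\mu_j$.

For an upper bound, let $i\le j$ be the first index with $d_i=d_j$. If $i=0$, then $K^{d_j}M_i=1$. Otherwise $d_i-1\ge d_{i-1}$ was an allowed level that failed the condition, so $K^{d_j}M_i<K$. In both cases, (11) gives $K^{d_j}M_j\le KL$. We have shown that

$$\mu_j\le K^{d_j}\nu_j\le KL\,\mu_j.\tag{12}$$

Since the data are accurate, the second term of the minimum in (6) lies between $K^{d_j}\nu_j$ and $D^2K^{d_j}\nu_j$. We also have $\rho_{j-1}\ge\mu_{j-1}\ge\mu_j$. With (12), this yields

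$$\mu_j\le\rho_j\le D^2KL\,\mu_j,$$

which contains the second statement. Finally, if $j<t$, then by (10)

$$\rho_j\,\widehat a(\sigma_j)\le D^3KL\,\mu_j\,a(\sigma_j)\le D^3KL^2\,\omega_j=\kappa\,\tilde\phi_j(\sigma_j),$$

so rule (7) keeps the state $\sigma_j$. This completes the induction.

At $j=t$ we obtain $\langle\tilde\phi_t,\psi\rangle\ge\omega_t\psi(\sigma_t)=g\,\mu(x)$. The reverse inequality follows from $\tilde\phi_t\le A_x$. ∎

### A.4 Accuracy of a table

**Lemma A.4.** *For each fixed vector $\psi$, a table $V$ for layer $t$ satisfies $G_t(\psi)\le\langle\psi,V\rangle\le(D/4)\,G_t(\psi)$ with probability at least $3/4$.*

*Proof.* Let $g=G_t(\psi)$. If $g=0$, then $\langle\psi,V\rangle=0$ because $\tilde\phi^d_u\le A_u$. Assume that $g>0$.

By Lemma A.1 and Markov's inequality, the limit on scanned transitions is exceeded with probability at most $1/16$. We analyze the table without this limit, and add $1/16$ to the probability of failure at the end.

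Index the occurrences in (9) by $i$, and let $y_i=\langle\tilde\phi^d_u,\psi\rangle/(N\rho^d_u)$. Let $S=\sum_iy_i$ and $Q=\max_i2^{\xi_i}y_i$. After rounding,

$$32\,Q\le\langle\psi,V\rangle\le64\,Q.\tag{13}$$

For any $y\ge0$ and $z>0$, the law of $\xi$ gives

$$\min\{1,\,y/(2z)\}\le\Pr[2^\xi y\ge z]\le y/z.\tag{14}$$

*Upper bound.* Each tree contributes at most $g/N$ to $\mathbb E[S]$, so $\mathbb E[S]\le\Lambda g$. By (14) and a union bound,

$$\Pr[Q\ge16\Lambda g]\le\frac{\mathbb E[S]}{16\Lambda g}\le\frac1{16}.$$

*Lower bound.* With the notation of Lemma A.3, let $\mathcal U_d=\{x\in\mathcal U:d(x)=d\}$. For a tree with schedule $d$, let $X$ be the sum of $\mu(x)/\rho^d_x$ over the words of $\mathcal U_d$ that it contains. Then $\mathbb E[X]=\mu(\mathcal U_d)$. By (8) and Lemma A.3,

$$\mathbb E[X^2]=\sum_{x,x'\in\mathcal U_d}\frac{\mu(x)\mu(x')}{\rho^d_{x\wedge x'}}\le\sum_{x\in\mathcal U_d}\mu(x)\sum_{j=0}^t\frac{\mu(x_{\le j})}{\rho^d_{x_{\le j}}}\le(T+1)\,\mu(\mathcal U_d).$$

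Let $\bar X$ be the sum of these independent variables over all trees, divided by $N$. It has mean $\mu(\mathcal U)\ge1/2$ and variance at most $(T+1)/N\le1/256$. By Chebyshev's inequality, $\bar X\ge1/4$ except with probability $1/16$.

Lemma A.3 also gives $S\ge g\bar X$. Condition on trees for which $S\ge g/4$. By (14) and the independence of the $\xi_i$,

$$\Pr[Q<g/32]\le\exp(-16S/g)\le e^{-4}<1/16.$$

Outside four events of probability at most $1/16$ each, (13) gives $g\le\langle\psi,V\rangle\le2^{10}\Lambda g\le(D/4)\,g$. ∎

### A.5 Proof of Proposition 3.2

Suppose that the data are accurate up to $t$. By Lemma A.4 and Hoeffding's inequality, the median over $J$ tables fails at a fixed vector with probability at most $e^{-J/8}=\eta$. The procedure for $G_t$ is then a generator with distortion $D/4$ on all vectors.

We now bound the probability that the data become inaccurate for the first time at layer $t$. The vectors $\tilde\phi^d_u$ with $u$ of length $t$ are dominated, and at most $\Lambda(3m)^T$ of them are nonzero. They are determined before $\widehat F_t$ is drawn, so $\widehat F_t$ is accurate at all of them except with probability $\Lambda(3m)^T\eta$. Given this, the values $\widehat a(s)$ on layer $t$ are accurate except with probability $3m\eta$. Summing over $t$ gives the stated probability of failure.

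It remains to bound the cost. We may assume that letters and states are integers of size $O(m)$. When a word is expanded, the scanned transitions are grouped by letter and then by endpoint, using reusable arrays. This produces all nonzero vectors $\tilde\phi^d_{uc}$ in time linear in the number of scanned transitions, which also bounds their total support. Evaluating (6), (7) and (9) costs $O(J)$ per scanned transition.

Because of the limit on scans, a table always costs $O(J\Lambda N\kappa m)$, and a call always costs $O(C)$. A call uses only the stored functions $\widehat F_j$ and numbers $\widehat a(s)$. The construction itself makes fewer than $T$ such calls. ∎

## B Balancing the environment

*Proof of Proposition 3.3.* We construct generators for $F_h,\dots,F_T$ with distortion $D/4$ on all vectors, for $h=T,T-1,\dots,1$. For $h=T$, the function $F_T(\phi)=\phi(s_f)$ is known exactly. Suppose that valid generators are available for the layers after $h$, where $1\le h<T$.

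**Estimating the outflow of each state.** Call each generator once. For $s\in\mathcal S_t$ with $h\le t<T$, let $\widehat b(s)$ be $\sum_c\widehat F_{t+1}(\mathbf 1_s\cdot c)$, rounded up to a power of two. We declare failure if one of these sums is zero, and set $\widehat b(s_f)=1$. At most $m$ fixed nonzero vectors are queried, with total support at most $m$. By (2), except with probability $m\eta$,

$$b(s)\le\widehat b(s)\le(D/2)\,b(s)\quad\text{for all states in layers }h,\dots,T.\tag{15}$$

**The auxiliary MDP.** Let $\mathcal M_h$ consist of:

- the original states of layers $h,\dots,T$, and the transitions between them;
- a new state $z_t$ in each layer $t\le T-1$, where $z_0$ is the initial state;
- transitions $z_{t-1}\to z_t$ of weight $1$, emitting a new letter $\circ$;
- for each original state $s\in\mathcal S_t$ with $t\ge h$, a transition $z_{t-1}\to s$ of weight $1/\widehat b(s)$, emitting a new letter $\#_s$ used nowhere else.

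This MDP has horizon $T$ and at most $3m$ transitions, and each of its states lies on a complete trajectory. We mark its flows and partition function with a prime.

Its objects are the words $\circ^{t-1}\#_s\,v$, with weight $B_v(s)/\widehat b(s)$. There are at most $m$ original states other than $s_0$, so (15) gives

$$Z'=\sum_s b(s)/\widehat b(s)\le m.$$

An original state has $a'(s)\ge1/\widehat b(s)$ and $b'(s)=b(s)$, hence $a'(s)b'(s)\ge2/D$. Let $n_t\ge1$ be the number of original states of $\mathcal M_h$ in the layers after $t$. Then $a'(z_t)=1$ and

$$2n_t/D\le b'(z_t)\le n_t.\tag{16}$$

Every state thus satisfies $a'b'\ge2/D\ge Z'/(mD)$, and $\mathcal M_h$ is balanced.

**Generators for its outflows.** A nonzero dominated vector $\phi$ of $\mathcal M_h$ is of one of three kinds.

- If it is supported on $z_t$, we return $\phi(z_t)$ multiplied by the smallest power of two that is at least $n_t$. By (16), the distortion is at most $D$.
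- If it is supported on original states of layer $h$, then it is supported on a single state $s$, because the letter $\#_s$ is private. We return $\phi(s)\widehat b(s)$, which is accurate by (15).
- If it is supported on original states of a later layer, its outflow is the same as in the original MDP. We use the function returned by a fresh call to the available generator for that layer.

These rules define generators with distortion $D$ on the dominated vectors of $\mathcal M_h$.

**Two reversals.** Proposition 3.2 gives generators for the inflows of $\mathcal M_h$ on all vectors. These are the outflows of the reversed MDP, which is balanced because (5) is symmetric in $a$ and $b$. A second application gives generators for the outflows of $\mathcal M_h$, with distortion $D/4$ on all vectors. On vectors supported on original states, these outflows are $F_h,\dots,F_T$. This completes the inductive step.

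Each step costs $O(TC)$ operations, and the resulting generators cost $O(C)$ per call. The total probability of failure is at most

$$(T-1)\big(m+4(T+1)\Lambda(3m)^T\big)\eta\le5T^2\Lambda(3m)^T\eta.\qquad∎$$

## C Exact sampling

We use the following case of Huber (2016, Theorem 1). *Given independent flips of a coin with unknown bias $p\le1/4$, one can produce a flip with bias exactly $2p$, using at most $38$ flips in expectation.*

### C.1 Proof of Proposition 3.4

We grow a random tree without pruning, with rates $\rho_\varnothing=1$ and

$$\rho_{uc}=\min\{\rho_u,\ D\,\widehat F_t(A_{uc})/\widehat Z\}$$

for words $uc$ of length $t$. By (2) and induction,

$$P(u)\le\rho_u\le D^2P(u).\tag{17}$$

The tree has at most $D^2$ words at each depth in expectation. Expanding one word costs $O(J)$ times the number of transitions leaving its layer. A tree therefore costs $O(JD^2m)$ expected operations.

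**The estimator.** Let $Y$ be the sum of $W(x)/\rho_x$ over the words $x$ of length $T$ in the tree. Each $W(x)=A_x(s_f)$ is known, and $\mathbb E[Y]=Z$. Let $\mathbb E_x$ denote the expectation given that $x$ is in the tree. By (8) and (17),

$$\mathbb E_x[Y]=\sum_{x'}\frac{W(x')}{\rho_{x\wedge x'}}\le\sum_{j=0}^T\frac{Z\,P(x_{\le j})}{\rho_{x_{\le j}}}\le(T+1)Z.\tag{18}$$

Hence $\mathbb E[Y^2]=\sum_xW(x)\,\mathbb E_x[Y]\le(T+1)Z^2$.

The conditioned tree is simulated by forcing the coins along $x$. By the same computation, it has at most $(T+1)D^2$ words at each depth in expectation, and costs $O(JTD^2m)$.

**The sampler.** Let $\theta=4(T+1)\widehat Z$ and $p(x)=\mathbb E_x[Y/(\theta+Y)]$. By (18), $p(x)\le1/4$. One conditioned tree provides one flip of a coin with bias $p(x)$. An *attempt* has two steps:

1. Grow a tree. Select each word $x$ of length $T$ in it with probability $\dfrac{W(x)/\rho_x}{\theta+Y}$. With the remaining probability, reject.
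2. Draw $\xi$, and accept the selected word $x$ if $\xi$ independent coins with bias $2p(x)$ all show heads.

The first step selects $x$ with probability

$$W(x)\,\mathbb E_x\Big[\frac1{\theta+Y}\Big]=\frac{W(x)}{\theta}\,\big(1-p(x)\big).$$

The second step accepts it with probability

$$\sum_{i\ge0}2^{-i-1}\big(2p(x)\big)^i=\frac1{2(1-p(x))}.$$

An attempt thus returns $x$ with probability exactly $W(x)/(2\theta)$, and repeating attempts until one succeeds yields a sample from $P$.

The expected number of attempts is $2\theta/Z\le8(T+1)D$. Since $\mathbb E[\xi]=1$, an attempt uses one tree and at most $38$ conditioned trees in expectation. By Wald's identity, the total expected cost is $O(JT^2D^3m)$. ∎

### C.2 Proof of Theorem 3.1

We apply Proposition 3.3 and call each resulting generator once. There are at most $Tm^T$ nonempty words $u$ with $A_u\ne0$. By a union bound, the returned functions have distortion $D/4$ at all these vectors, except with total probability

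$$\big(5T^2\Lambda(3m)^T+Tm^T\big)\eta\le6T^2\Lambda(3m)^T\eta\le\delta.$$

We let $\widehat Z$ be $\sum_c\widehat F_1(A_c)$, rounded up to a power of two. On the event above, $Z\le\widehat Z\le DZ$ by (2). The preprocessing costs $O(T^2C)=m^{1+1/k}T^{O(k)}\log^2(m/\delta)$ operations.

The first claim now follows from Proposition 3.4. For the second, Chebyshev's inequality shows that the mean of $\lceil4(T+1)/\varepsilon^2\rceil$ independent copies of $Y$ is within $\varepsilon Z$ of $Z$ with probability at least $3/4$. The median of $O(\log(1/\delta))$ such means has the required confidence. ∎

## D Details of the applications

In Corollaries 5.1 and 5.3 we take $k=\lceil2/\gamma\rceil$, which leaves room to absorb the logarithmic factors in $m$. The case $Z=0$ is detected beforehand by a reachability test.

### D.1 Regular languages

We unroll the automaton for $n$ steps. We merge the initial states of the first layer into $s_0$ and the accepting states of the last layer into $s_f$, and delete the states that lie on no complete trajectory. The result has horizon $n$ and at most $nm$ transitions. With all weights equal to $1$, its partition function is the number of accepted words.

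We apply Theorem 3.1 with failure parameter $1/20$, and stop the estimation after $20$ times its bound on the expected cost. This succeeds with probability at least $17/20$ within a fixed time. The median of $O(\log(1/\delta))$ independent runs proves Corollary 5.1. ∎

The numbers involved are short. With unit weights, every nonzero vector entry, rate and table entry is a power of two. In a successful run, nonzero vector entries and rates lie between $1/(D(nm)^{n+1})$ and $1$, and the only other large factors in (9) are the variables $2^\xi$. Counting bit operations therefore adds only a factor polynomial in $n$, $k$, $\log m$ and $\log(1/\varepsilon)$.

### D.2 Generation with tokens

We subdivide the actions so that each emits at most one letter. We then unroll the MDP into $T+1$ blocks of $T+1$ steps, with a copy of every state in every layer.

- In the first $T$ steps of a block, the agent either takes a silent action or stays in place with weight $1$. In both cases it emits a new letter $\circ$.
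- In the last step of a block, it takes an action that emits a letter. If it is at $s_f$, it instead stays there with weight $1$ and emits a new letter $\dashv$.

We keep the states that lie on a path from the first copy of $s_0$ to the last copy of $s_f$. Every original trajectory is simulated by a new one of the same weight, and conversely. The original string and the padded word determine each other, so the Gibbs distribution is preserved. The new MDP has horizon $(T+1)^2$ and $O(mT^2)$ transitions, and Corollary 5.2 follows. ∎

### D.3 Factor graphs with hidden variables

The MDP assigns the variables in the given order. A state in layer $t$ is an assignment of those among the first $t$ variables that share a factor with a later variable. A transition chooses the value of the next variable. It emits this value if the variable is visible, and a fixed letter otherwise.

The reward of a transition is minus the sum of the factors whose last variable has just been assigned. The other variables of these factors are recorded in the state, so the reward is well defined. We delete the transitions with reward $-\infty$, and set $\alpha=1$.

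Complete trajectories correspond to the assignments $(x,y)$ of finite energy, and so $W(x)=\exp(-\min_y\mathcal E(x,y))$. The MDP has horizon at most $n$ and at most $n2^{w+1}$ transitions, and it can be built in $2^w\mathrm{poly}(n)$ operations. Theorem 3.1 gives Corollary 5.3. ∎
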